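# The Sample Complexity of Estimating and Comparing Channel Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a channel is the largest mutual information that its input can share with its output. When the channel is unknown, a learner has to estimate this quantity by choosing inputs and observing outputs. For a channel with $K$ inputs and $d$ outputs, we prove that
$$\Theta\left(\frac{Kd}{\varepsilon\log d}+\frac{K\log^2\min\{K,d\}}{\varepsilon^2}\right)$$
channel uses are necessary and sufficient for additive error $\varepsilon$. This holds for all $K,d\ge2$ and all $\varepsilon$ below an absolute constant. Selecting an $\varepsilon$-best channel among $G$ candidates costs $G$ times as much, up to constants. This determines the minimax complexity of maximal-capacity channel identification at constant confidence. In particular, at fixed accuracy and for large $d$, the capacity can be estimated from far fewer samples than the channel has parameters. The lower bounds hold against all adaptive learners, and non-adaptive learners cannot attain the rate in general.

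## 1 INTRODUCTION

Channel capacity measures how much a choice of input can influence a random output. It is the highest rate of reliable communication over a memoryless channel. Under the name *empowerment*, it is also an intrinsic objective in reinforcement learning, where inputs are actions and outputs are future states (Klyubin et al., 2005; Mohamed and Rezende, 2015). For a known channel, it is computed by the algorithm of Blahut (1972) and Arimoto (1972).

In a learning problem, the channel is available only through samples. Egger et al. (2024) formulated the search for the highest-capacity channel among several candidates as a pure-exploration bandit problem. The cost of their algorithms scales with the product $Kd$ of the alphabet sizes, which is the number of entries of the channel matrix. To our knowledge, the optimal dependence on the alphabet sizes and the accuracy was unknown, even for a single channel.

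In this work, we determine that dependence up to absolute constants. Optimal entropy estimators already handle the mutual information at a fixed input distribution. The difficulty is the maximization over input distributions, which favors inputs whose estimates are too high by chance. We correct this by sampling the favored inputs again, without paying for a union bound over the inputs.

The lower bound meets a different obstacle. A variance of order $\log^2\min\{K,d\}$ arises when many inputs share the probability mass. If those inputs contribute separately, a learner can estimate their average contribution from a small subset of them. We therefore construct channels whose capacity encodes a property of a hidden string that cannot be tested without reading a constant fraction of it. Our contributions are:

- Developing two estimators that together attain the optimal rate for all alphabet sizes.
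- Proving a matching lower bound against adaptive learners.
- Deriving the minimax complexity of selecting a channel of nearly maximal capacity.
- Showing that a non-adaptive choice of inputs can cost an extra factor $\log K$.

## 2 RELATED WORK

**Learning the capacity of a channel.** Tope and Morris (2021) give PAC bounds on the capacity of an observed channel. The closest work is Egger et al. (2024). They derive confidence bounds for a capacity estimator, build gap-elimination and median-elimination algorithms on it, and prove a lower bound for identification at a given confidence. We reduce the alphabet dependence from $Kd$ to $Kd/\log d$ and prove that both terms of the resulting rate are optimal.

**Entropy estimation on large alphabets.** Valiant and Valiant (2011) showed that entropy can be estimated to constant accuracy from order $d/\log d$ samples. Jiao et al. (2015) and Wu and Yang (2016) found the sharp rate $d/(\varepsilon\log d)+\log^2d/\varepsilon^2$. Our entropy subroutine integrates the smoothed Good–Toulmin estimator of Orlitsky et al. (2016). Related smoothing appears in Hao et al. (2018) and, for several populations, in Raghunathan et al. (2017). The first term of our lower bound uses the moment-matching method of Wu and Yang (2016, 2019).

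**Bandits with information objectives.** Weinberger and Yemini (2023) study bandits whose reward is the entropy of an arm. Tiapkin et al. (2023) maximize visitation entropy through a game between a forecaster and a sampler. Our second estimator uses a game of this kind, solved by no-regret play (Freund and Schapire, 1999) with the polynomial INF strategy of Audibert and Bubeck (2009). We pass from estimation to selection by median elimination (Even-Dar et al., 2006) and by the usual argument of hiding one good arm (Mannor and Tsitsiklis, 2004).

## 3 PRELIMINARIES

Logarithms are natural, and $\lesssim$ hides absolute constants. We write $P[f]=\sum_yP(y)f(y)$, also when $P$ is not normalized. Throughout, $K,d\ge2$, $M=\min\{K,d\}$ and $0<\varepsilon\le1/4$. Define
$$n^*(\varepsilon)=\frac{Kd}{\varepsilon\log d}+\frac{K\log^2M}{\varepsilon^2},\qquad n_0=\left\lceil \frac{n^*(\varepsilon)}K\right\rceil,\qquad L=\log\frac d\varepsilon .$$

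### 3.1 Channel Capacity

A channel $W$ consists of distributions $W_1,\dots,W_K$ on $[d]$, called its rows. For an input distribution $\alpha$, let
$$Q_\alpha=\sum_i\alpha_iW_i,\qquad I(\alpha)=H(Q_\alpha)-\sum_i\alpha_iH(W_i),\qquad C=\max_\alpha I(\alpha).$$
The mutual information $I$ is concave in $\alpha$ and convex in $W$. Fix a maximizer $\alpha^*$ and put $Q^*=Q_{\alpha^*}$. We use two standard facts (Csiszár and Körner, 2011). For every distribution $Q$ and every input $i$,
$$\sum_j\alpha_j\mathrm{KL}(W_j\|Q)=I(\alpha)+\mathrm{KL}(Q_\alpha\|Q),\tag{1}$$
$$\mathrm{KL}(W_i\|Q^*)\le C\le\log M.\tag{2}$$

### 3.2 An Almost Linear Entropy Estimator

A *batch* from $P$ is a sample whose size is $\mathrm{Poi}(n_0)$. Its counts $N_y\sim\mathrm{Poi}(n_0P(y))$ are independent. Put $B=d^{1/8}$. For integers $k\ge0$, define
$$h_s(k)=\begin{cases}(1-s)^k,&0<s\le1,\\(1-s)^k\,\Pr\left[\mathrm{Poi}\left(\tfrac{\log B}s\right)\ge k\right],&s>1,\end{cases}\qquad u(k)=\int_0^\infty\frac{e^{-sk}-h_s(k)}{s^2}\,ds.$$
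With $0\log(1/0)=0$, the estimator is
$$\widehat H(N)=\frac1{n_0}\sum_y\left(N_y\log\frac{n_0}{N_y}+N_y+u(N_y)\right)-1.$$
We need its linear term explicitly, because the linear terms of $H(Q_\alpha)$ and $H(W_i)$ partly cancel.

**Lemma 1 (Linearization).** *Let $N$ be the counts of a batch from $P$, and let $\widehat P=N/n_0$. Then*
$$\widehat H(N)=\widehat P[\log(1/P)]+R,\qquad R=\frac1{n_0}\sum_yR_y,$$
*where $R_y$ is a function of $N_y$ with $|\mathbb ER_y|\le8/\log d$ and sub-exponential norm $\|R_y\|_{\psi_1}\lesssim B$. For any independent variables $R_y$ with these two properties and any $t\ge1$, with probability at least $1-2e^{-t}$,*
$$|R|\lesssim\varepsilon+t\sqrt d/n_0.\tag{3}$$

The proof is in Appendix A.1.

## 4 ACTIVE ESTIMATION AND COMPARISON OF CAPACITIES

Protocol 1 describes the two learning tasks.

> **Protocol 1: Active estimation and selection**
>
> **Given:** $G$ unknown channels with $K$ inputs and $d$ outputs, an accuracy $\varepsilon$ and a budget $n$.
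> 1. For at most $n$ steps, use the past observations to choose a channel and an input, and observe an independent output.
> 2. *Estimation* ($G=1$): return a number within $\varepsilon$ of the capacity.
> 3. *Selection* ($G\ge2$): return a channel whose capacity is within $\varepsilon$ of the largest.

The sample complexity of a task is the least budget with which some learner succeeds with probability at least $2/3$ on every instance.

**Theorem 1 (Sample complexity).** *There is an absolute constant $\varepsilon_0>0$ such that, for all $K,d,G\ge2$ and $0<\varepsilon\le\varepsilon_0$:*

1. *The sample complexity of estimation is $\Theta(n^*(\varepsilon))$.*
2. *The sample complexity of selection is $\Theta(G\,n^*(\varepsilon))$.*

*In both tasks, success probability $1-\delta$ costs at most a further factor $O(\log(2/\delta))$.*

Appendix A.2 derives Theorem 1 from the results of the next three sections.

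## 5 CAPACITY ESTIMATION WITH FEW INPUTS

Suppose that $K\le d^{1/4}$. In this regime we cannot afford the plug-in bias of $H(Q_\alpha)$, so we remove it for many mixtures at once.

Assume that $k_i\ge1$ batches have been drawn from each input $i$. Keep each sample from input $i$ independently with probability $\alpha_i/k_i$. The retained counts $\widetilde N$ form one batch from $Q_\alpha$. We average over this thinning and define
$$\widehat H_k(\alpha)=\mathbb E[\widehat H(\widetilde N)\mid\text{data}],\qquad \widehat I_k(\alpha)=\widehat H_k(\alpha)-\sum_i\alpha_i\widehat H_k(e_i),$$
where $e_i$ is the point mass at $i$. Let $J=\lceil K^2/\varepsilon\rceil$. Let $\mathcal A$ be the set of input distributions whose coordinates are positive multiples of $1/J$.

> **Algorithm 1: Greedy refinement**
> 1. Draw one batch from every input and set $k=(1,\dots,1)$.
> 2. For $t=1,\dots,K$:
>    - Choose $\alpha_t\in\arg\max_{\alpha\in\mathcal A}\widehat I_k(\alpha)$ and record $\widehat C_t=\widehat I_k(\alpha_t)$.
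>    - Draw $i_t\sim\alpha_t$, draw one more batch from input $i_t$, and increment $k_{i_t}$.
> 3. Return $\widehat C=K^{-1}\sum_t\widehat C_t$.

**Theorem 2 (Few inputs).** *If $K\le d^{1/4}$, Algorithm 1 uses $2Kn_0$ samples in expectation, and $|\widehat C-C|\lesssim\varepsilon$ with probability at least $0.9$.*

An overestimated input is sampled again whenever it is drawn, so its error affects only a few rounds. The proof is in Appendix B.

## 6 CAPACITY ESTIMATION WITH MANY INPUTS

For $K>d^{1/4}$, the grid is too large for the same argument. However, the pooled outputs are now numerous enough to learn an output distribution directly. By (1) and (2), $C=\min_Q\max_i\mathrm{KL}(W_i\|Q)$. Algorithm 2 plays this game, with a forecaster choosing $Q$ and a bandit strategy choosing $i$.

Set $n=Kn_0$, $\lambda=\log(2d)$, $\gamma=\varepsilon/\lambda$ and $\eta=c/(\lambda\sqrt n)$, where $c>0$ is a small absolute constant. Let $E_{i,k}$ be the average of $\widehat H$ over the first $k$ batches from input $i$, clipped to $[0,\log d]$. These batches are drawn when first needed, separately from the outputs $Y_t$ below.

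> **Algorithm 2: Capacity game**
>
> For $t=1,\dots,n$:
> 1. Set $Q_t(y)=\dfrac{1+\#\{s<t:Y_s=y\}}{t-1+d}$ and $Q'_t=(1-\varepsilon)Q_t+\varepsilon/d$.
> 2. Let $x_t$ maximize $\langle x,\sum_{s<t}\widehat r_s\rangle+\frac2\eta\sum_i\sqrt{x_i}$ over input distributions $x$.
> 3. Draw $i_t\sim p_t=(1-\gamma)x_t+\gamma/K$ and observe $Y_t\sim W_{i_t}$.
> 4. With $k_{t,i}=1+\lfloor\#\{s<t:i_s=i\}/n_0\rfloor$, set $r_t=\log(1/Q'_t(Y_t))-E_{i_t,k_{t,i_t}}$ and $\widehat r_t=r_te_{i_t}/p_t(i_t)$.
>
> Return $\widehat C=n^{-1}\sum_tr_t$.

**Theorem 3 (Many inputs).** *If $K>d^{1/4}$, Algorithm 2 uses at most $3Kn_0$ samples in expectation, and $\mathbb E|\widehat C-C|\lesssim\varepsilon$.*

The proof is in Appendix C.

## 7 LOWER BOUNDS

Consider two priors on an object that can be queried, such as a row, a channel or a string. We call them *$(n,\delta)$-close* if every adaptive test with at most $n$ queries accepts under the two priors with probabilities that differ by at most $\delta$.

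**Theorem 4 (Indistinguishable capacities).** *For all $K,d\ge2$ and $\varepsilon\le\varepsilon_0$, there are a number $c_0$ and two priors on channels with the following properties. The capacity is always at most $c_0$ under the first prior and always at least $c_0+3\varepsilon$ under the second. The priors are $(n,1/25)$-close for some $n\gtrsim n^*(\varepsilon)$.*

The proof is in Appendix D. For the first term of $n^*$, we hide one input whose rare outputs have unusually low entropy.

For the second term, we hide $m=M^{\Theta(1)}$ slightly more reliable inputs, each carrying one sign. The capacity rises if the string of signs is partly covered by patterns from a known list. Each pattern involves only $O(\log m)$ positions, so a list of polynomial size suffices and can be built into the channel. The list is still long enough that the learner cannot tell which positions belong together.

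**Remark 1 (Adaptivity).** For $d=2$, Theorem 1 gives the rate $K/\varepsilon^2$. A learner that chooses all its inputs in advance needs order $K\log K/\varepsilon^2$ samples (Appendix D.2).

## 8 CONCLUSION

We determined the sample complexity of estimating channel capacity, and of selecting a nearly best channel, up to absolute constants in $K$, $d$, $G$ and $\varepsilon$. We did not optimize the constants, and we do not claim that the dependence on the failure probability is sharp. Algorithm 1 searches a grid whose size is exponential in $K$, so an efficient estimator with the same guarantee for few inputs remains open. Instance-dependent rates are another direction for future work.

## A PROOFS IN SECTIONS 3 AND 4: ENTROPY ESTIMATION AND THE MAIN THEOREM

Notation introduced inside a proof is local to that proof.

### A.1 Proof of Lemma 1: Linearization

**(1) Bounds on $h_s$.** Let $N\sim\mathrm{Poi}(\mu)$. For $s\le1$, we have $\mathbb Eh_s(N)=e^{-s\mu}$. For $s>1$, we follow Orlitsky et al. (2016). Let $X\sim\mathrm{Poi}(\beta)$ with $\beta=(\log B)/s$. Then
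$$|h_s(k)|\le s^k\Pr[X\ge k]\le\mathbb Es^X=e^{\beta(s-1)}\le B.$$
Also $\mathbb Eh_s(N)=e^{-\mu}F((s-1)\mu)$, where $F(x)=\sum_k(-x)^k\Pr[X\ge k]/k!$. We have $F(0)=1$ and
$$F'(x)+F(x)=e^{-\beta}\sum_k\frac{(-\beta x)^k}{(k!)^2}=e^{-\beta}J_0(2\sqrt{\beta x}).$$
The Bessel function $J_0$ is bounded by one on the real line. Hence $|F(x)-e^{-x}|\le e^{-\beta}$ for $x\ge0$, and so $|\mathbb Eh_s(N)-e^{-s\mu}|\le B^{-1/s}$.

**(2) Bounds on $u$.** For $s\le1$, we have $0\le e^{-sk}-(1-s)^k\le ke^{-s(k-1)}s^2/2$. The range $s\le1$ therefore contributes at most $1$ to $u(k)$, and $|u(k)|\le B+2$.

For $x\ge0$,
$$x\log x=\int_0^\infty\frac{e^{-sx}-1+x(1-e^{-s})}{s^2}\,ds,$$
because both sides vanish at $0$ and $1$ and have second derivative $1/x$. Let $D(N,\mu)=N\log(N/\mu)-N+\mu\ge0$. The identity gives
$$\mathbb ED(N,\mu)=\mathbb E[N\log N]-\mu\log\mu=\int_0^\infty\frac{\mathbb Ee^{-sN}-e^{-s\mu}}{s^2}\,ds.$$
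Consequently,
$$|\mathbb Eu(N)-\mathbb ED(N,\mu)|\le\int_1^\infty B^{-1/s}\,\frac{ds}{s^2}\le\frac1{\log B}=\frac8{\log d}.$$

**(3) The remainder.** The claimed decomposition holds with $R_y=u(N_y)-D(N_y,n_0P(y))$, by direct substitution. The two Poisson Chernoff bounds give $\Pr[D(N,\mu)\ge t]\le2e^{-t}$, so $\|R_y\|_{\psi_1}\lesssim B$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$n_0|R|\lesssim d/\log d+B\sqrt{dt}+Bt.$$
Since $B\sqrt{dt}\le d^{3/4}+t\sqrt d$, this proves (3). ∎

### A.2 Proof of Theorem 1: Sample Complexity

**Upper bounds.** Apply Theorem 2 or 3 with $\varepsilon$ divided by a large constant, and stop if the number of samples exceeds $300Kn_0$. By Markov's inequality, the estimator succeeds with probability at least $2/3$. The median of $O(\log(2/\delta))$ independent runs succeeds with probability at least $1-\delta$.

For selection, proceed in phases $\ell=0,1,\dots$ until one channel remains. In phase $\ell$, estimate each surviving capacity with accuracy $\varepsilon_\ell=(7/8)^\ell\varepsilon/16$ and failure probability $\delta_\ell=2^{-\ell}\delta/6$. Keep the top half, rounded up.

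The best surviving capacity falls by more than $2\varepsilon_\ell$ only if its own estimate fails or all retained estimates fail. By Markov's inequality, this has probability at most $3\delta_\ell$. The total loss is therefore at most $\varepsilon$ with probability at least $1-\delta$. The cost is at most a constant times
$$\sum_{\ell\ge0}G\,2^{-\ell}(8/7)^{2\ell}\,n^*(\varepsilon)\left(\ell+\log\tfrac2\delta\right)\lesssim G\,n^*(\varepsilon)\log\tfrac2\delta.$$

**Lower bounds.** A successful estimator distinguishes the priors of Theorem 4 with advantage at least $1/3$, so it needs more than $n$ samples. For selection, apply Lemma 4 (Appendix D.5) to these priors, with $\mathcal E_j$ the event that channel $j$ is returned. A learner with at most $Gn/25$ samples then has average success probability at most $1/G+2/25<2/3$. ∎

### A.3 Auxiliary Lemmas

The choice of $n_0$ ensures that
$$d^{3/4}L^2\lesssim\varepsilon n_0,\qquad L^4\lesssim n_0.\tag{4}$$
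Indeed, $\varepsilon n_0\gtrsim d/\log d+1/\varepsilon$. The first summand bounds $d^{3/4}L^2$ when $1/\varepsilon\le d^2$, and the second does otherwise. Also $L^4\lesssim\sqrt{d/\varepsilon}\lesssim n_0$.

**Lemma 2 (Moments of log-ratios).** *Let $P,Q$ be distributions.*

(a) *If $P\le e^LQ$, then $P[\log^2(P/Q)]\le(2+L)\,\mathrm{KL}(P\|Q)$ and $P[\log^4(P/Q)]\le L^4+24$.*

(b) *If $P$ is a distribution on $k\ge2$ points, then $P[\log^p(1/P)]\lesssim\log^pk$ for $p\in\{2,4\}$.*

*Proof.* We claim that $t^2\le(2+L)(t-1+e^{-t})$ for $t\le L$. For $t\le0$, this follows from $e^{-t}\ge1-t+t^2/2$. For $t\ge0$, the function $(2+t)(t-1+e^{-t})-t^2$ vanishes at zero and has derivative $1-(1+t)e^{-t}\ge0$. Substituting $t=\log(P/Q)$ and averaging under $P$ proves the first inequality. The others follow from $P\{\log(P/Q)<-t\}\le e^{-t}$, with $Q$ uniform in (b). ∎

**Lemma 3 (Running averages).** *Let $Z_k$ be the average of the first $k$ terms of an i.i.d. centered sequence with fourth moment $O(1)$. Then $S=\sum_{k\ge1}Z_k^4$ satisfies $\mathbb ES\lesssim1$.*

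*Proof.* Expanding the fourth power gives $\mathbb EZ_k^4\le3\,\mathbb EZ_1^4/k^2$. ∎

We also use two standard facts about $X=\sum_jc_j(N_j-\mu_j)$ for independent $N_j\sim\mathrm{Poi}(\mu_j)$. Let $v=\sum_jc_j^2\mu_j$. Then
$$\mathbb EX^4=3v^2+\sum_jc_j^4\mu_j,\qquad \Pr\Big[|X|>\sqrt{2vt}+t\max_j|c_j|\Big]\le2e^{-t}.\tag{5}$$

## B PROOFS IN SECTION 5: FEW INPUTS

### B.1 Proof of Theorem 2

The algorithm draws $2K$ batches. For the analysis, draw an infinite sequence of batches from each input in advance. Here $M=K$ and $J\le e^L$. Write $\Delta(\alpha)=C-I(\alpha)$.

**(1) A reference point.** The integers $\lfloor(J-K)\alpha^*_i\rfloor+1$ sum to at most $J$. Hence some $\alpha^\circ\in\mathcal A$ satisfies $\alpha^\circ\ge(1-\varepsilon/K)\alpha^*$. Since $I$ is concave and nonnegative, $\Delta(\alpha^\circ)\le\varepsilon$.

Put $Q^\circ=Q_{\alpha^\circ}\ge(1-\varepsilon)Q^*$. By (1) and (2),
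$$\mathrm{KL}(Q_\alpha\|Q^\circ)\le\Delta(\alpha)+2\varepsilon.$$
For $\alpha\in\mathcal A$, define $f_i=\log(W_i/Q^\circ)$ and $g_\alpha=\log(Q_\alpha/Q^\circ)$ on the supports of $W_i$ and $Q_\alpha$. All grid coordinates are at least $1/J$, so $f_i\le L$ and $|g_\alpha|\le L$. Lemma 2(a) gives
$$Q_\alpha[g_\alpha^2]\lesssim L(\Delta(\alpha)+\varepsilon).\tag{6}$$

**(2) A uniform expansion.** Fix $k$ with $\sum_ik_i\le2K$. Let $\widehat W_i$ be the counts of the first $k_i$ batches from input $i$, divided by $k_in_0$. Let $\widehat Q_\alpha=\sum_i\alpha_i\widehat W_i$. Averaging Lemma 1 over the thinning gives
$$\widehat H_k(\alpha)=\widehat Q_\alpha[\log(1/Q_\alpha)]+\frac1{n_0}\sum_y\mathbb E[R_y\mid\text{data}].$$
The term indexed by $y$ depends only on the counts of output $y$, so these terms are independent. Conditioning preserves their means and does not increase their $\psi_1$ norms. Thus (3) applies to them.

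There are at most $(J^K+K)4^K$ pairs $(\alpha,k)$ with $\alpha\in\mathcal A\cup\{e_1,\dots,e_K\}$. A union bound therefore needs only $t\lesssim KL\le d^{1/4}L$. By (4), with probability at least $0.98$, all remainders are $O(\varepsilon)$. On this event, for all $\alpha\in\mathcal A$ and all such $k$,
$$\widehat I_k(\alpha)=I(\alpha)+\sum_i\alpha_i(\widehat W_i-W_i)[f_i]-(\widehat Q_\alpha-Q_\alpha)[g_\alpha]+O(\varepsilon).\tag{7}$$

The term involving $g_\alpha$ has the form in (5), with $v\le Q_\alpha[g_\alpha^2]/n_0$ and coefficients at most $L/n_0$ in absolute value. Use (6), the same union bound, and $Lt/n_0\lesssim\varepsilon$. With probability at least $0.98$, simultaneously for all pairs,
$$|(\widehat Q_\alpha-Q_\alpha)[g_\alpha]|\lesssim\sqrt{\varepsilon(\Delta(\alpha)+\varepsilon)}.\tag{8}$$

**(3) The row errors.** Define
$$s_i^2=\frac{1+W_i[f_i^2]}{n_0},\qquad Z_{i,k_i}=\frac{(\widehat W_i-W_i)[f_i]}{s_i},\qquad V_k(\alpha)=\sum_i\alpha_iZ_{i,k_i}^2.$$
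By (5), Lemma 2(a) and (4), we have $\mathbb EZ_{i,1}^4\le3+(L^4+24)/n_0\lesssim1$. Lemma 3 shows that $S_i=\sum_{j\ge1}Z_{i,j}^4$ has expectation $O(1)$.

Let $\alpha(i\mid y)=\alpha_iW_i(y)/Q_\alpha(y)$ be the posterior of the input. Then
$$f_i(y)=\log\alpha(i\mid y)-\log\alpha_i+g_\alpha(y).$$
Apply Lemma 2(b) to $\alpha$ and to each posterior, and use (6) and (4):
$$\sum_i\alpha_is_i^2\lesssim\frac{\log^2K+L(\Delta(\alpha)+\varepsilon)}{n_0}\lesssim\varepsilon(\Delta(\alpha)+\varepsilon).$$
By Cauchy–Schwarz, the sum over $i$ in (7) is $O\big(\sqrt{\varepsilon(\Delta(\alpha)+\varepsilon)V_k(\alpha)}\big)$. Combine this with (8) and the arithmetic–geometric mean inequality. For an absolute constant $c'$,
$$|\widehat I_k(\alpha)-I(\alpha)|\le\tfrac12\Delta(\alpha)+c'\varepsilon\,(1+V_k(\alpha)).\tag{9}$$

**(4) The effect of refinement.** Let $k_t$ be the value of $k$ at the start of round $t$. Inequality (9) at $\alpha_t$ bounds $\widehat C_t$ from above. Since $\widehat C_t\ge\widehat I_{k_t}(\alpha^\circ)$, inequality (9) at $\alpha^\circ$ bounds it from below. With probability at least $0.96$,
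$$|\widehat C-C|\lesssim\varepsilon\Big(1+\frac1K\sum_t\big(V_{k_t}(\alpha^\circ)+V_{k_t}(\alpha_t)\big)\Big).$$

Since $z^2\le1+z^4$, we have $V_{k_t}(\alpha^\circ)\le1+\sum_i\alpha_i^\circ S_i$, which has expectation $O(1)$. Next, $i_t\sim\alpha_t$, and the pairs $(i_t,k_{t,i_t})$ are all distinct. Therefore
$$\mathbb E\sum_tV_{k_t}(\alpha_t)=\mathbb E\sum_tZ^2_{i_t,k_{t,i_t}}\le K+\sum_i\mathbb ES_i\lesssim K.$$
Markov's inequality completes the proof. ∎

## C PROOFS IN SECTION 6: MANY INPUTS

### C.1 Proof of Theorem 3

The algorithm draws $n$ outputs and at most $2K$ batches. Since $K>d^{1/4}$, we have $\lambda\le8\log M$, and hence $\lambda^2/n_0\lesssim\varepsilon^2$. We also have $n\ge d$, and (4) gives $n\gtrsim dL^2/\varepsilon$. For the analysis, draw all entropy batches in advance and include them in the history.

**(1) Entropy errors.** By Lemma 1, Lemma 2(b) and (5), a one-batch estimate has bias $O(\varepsilon)$ and centered fourth moment $O(\varepsilon^4)$. Clipping does not increase the error. By Lemma 3, there are variables $Z_{i,k}$ with
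$$|E_{i,k}-H(W_i)|\lesssim\varepsilon(1+Z_{i,k}^4),\qquad\mathbb E\sum_kZ_{i,k}^4\lesssim1.$$
Each pair $(i,k)$ is used in at most $n_0$ rounds. Let $\mathrm{Err}=n^{-1}\sum_t|E_{i_t,k_{t,i_t}}-H(W_{i_t})|$. Then
$$\mathbb E\sup_k|E_{i,k}-H(W_i)|\lesssim\varepsilon\ \text{ for each }i,\qquad\mathbb E\,\mathrm{Err}\lesssim\varepsilon.\tag{10}$$

**(2) Size of the rewards.** We have $|r_t|\le L$ and $-\log d\le r_t\le\log(1/Q_t(Y_t))+1$. For any $x>0$, each output $y$ accounts for at most $x(n+d)$ rounds with $Y_t=y$ and $Q_t(y)\le x$. So at most $ne^{-s}$ rounds have $\log(1/Q_t(Y_t))\ge\lambda+s$. It follows that, deterministically,
$$\sum_tr_t^4\lesssim n\lambda^4.\tag{11}$$

**(3) Regret of the input player.** The regularizer $-2\sum_i\sqrt{x_i}$ has Bregman divergence $\mathcal D(x,a)=\sum_i(\sqrt{x_i}-\sqrt{a_i})^2/\sqrt{a_i}$. The follow-the-regularized-leader inequality (Lattimore and Szepesvári, 2020, Chapter 28) gives
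$$\sum_t\langle\alpha^*-x_t,\widehat r_t\rangle\le\frac{2\sqrt K}\eta+\sum_t\Big(\langle x_{t+1}-x_t,\widehat r_t\rangle-\frac{\mathcal D(x_{t+1},x_t)}\eta\Big).$$
For scalars with $\eta\sqrt a\,|r|\le1/2$, maximizing a quadratic in $\sqrt x$ yields
$$(x-a)r-\frac{(\sqrt x-\sqrt a)^2}{\eta\sqrt a}\le\frac{\eta a^{3/2}r^2}{1-\eta\sqrt a\,r}\le2\eta a^{3/2}r^2.$$
The condition holds in every coordinate if $c$ is small. Indeed, $x_t\le2p_t$ and $p_t\ge\gamma/K$, so (4) gives
$$\eta\sqrt{x_t(i)}\,|\widehat r_t(i)|\le\eta L\sqrt{2K/\gamma}\lesssim cL/\sqrt{\varepsilon n_0}\lesssim c.$$
Thus round $t$ contributes at most $6\eta r_t^2/\sqrt{p_t(i_t)}$. By Cauchy–Schwarz, (11) and $\mathbb E[1/p_t(i_t)]=K$,
$$\mathbb E\sum_t\langle\alpha^*-x_t,\widehat r_t\rangle\lesssim\frac{\sqrt K}\eta+\eta n\lambda^2\sqrt K\lesssim\lambda\sqrt{nK}\lesssim n\varepsilon.\tag{12}$$

**(4) A lower bound on $\mathbb E\widehat C$.** Given the history, $\widehat r_t$ has mean $\mu_t$, where
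$$\mu_t(i)=\mathrm{KL}(W_i\|Q_t')+H(W_i)-E_{i,k_{t,i}}\ge-\log d.$$
By (1) and (10), $\mathbb E\langle\alpha^*,\mu_t\rangle\ge C-O(\varepsilon)$. Since $\mathbb Er_t=\mathbb E\langle p_t,\mu_t\rangle$, inequality (12) implies
$$\mathbb E\widehat C\ge(1-\gamma)(C-O(\varepsilon))-\gamma\log d\ge C-O(\varepsilon).\tag{13}$$

**(5) An upper bound on $\widehat C$.** Let $\widehat P$ be the empirical distribution of $Y_1,\dots,Y_n$. The add-one forecaster satisfies
$$\sum_t\log\frac1{Q_t(Y_t)}=\log\binom{n+d-1}{d-1}+\log\frac{n!}{\prod_y(n\widehat P(y))!}\le d\log\frac{e(n+d)}d+nH(\widehat P).$$
The first term on the right is $O(n\varepsilon)$, because $n/d\gtrsim L^2/\varepsilon$.

Put $Q^\circ=(1-\varepsilon)Q^*+\varepsilon/d$, and define
$$\kappa=\mathrm{KL}(\widehat P\|Q^\circ),\qquad X=\frac1n\sum_t\Big(\log\frac1{Q^\circ(Y_t)}-W_{i_t}\Big[\log\frac1{Q^\circ}\Big]\Big).$$
We have $H(\widehat P)=\widehat P[\log(1/Q^\circ)]-\kappa$, and (2) gives $\mathrm{KL}(W_i\|Q^\circ)\le C+2\varepsilon$. Hence
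$$\widehat C\le C-\kappa+X+\mathrm{Err}+O(\varepsilon).\tag{14}$$
The variable $X$ is an average of martingale differences. Taking expectations in (14) and using (10) and (13) gives $\mathbb E\kappa\lesssim\varepsilon$. Since $\widehat P\le e^LQ^\circ$, Lemma 2 gives
$$\mathbb EX^2\le\frac{\mathbb E\widehat P[\log^2(1/Q^\circ)]}n\lesssim\frac{\lambda^2+L\,\mathbb E\kappa}n\lesssim\varepsilon^2.$$
Now (14) implies $\mathbb E(\widehat C-C)_+\lesssim\varepsilon$. Together with (13), this proves $\mathbb E|\widehat C-C|\lesssim\varepsilon$. ∎

## D PROOFS IN SECTION 7: LOWER BOUNDS

### D.1 Proof of Theorem 4: Indistinguishable Capacities

The next three subsections construct pairs of priors with capacity gap at least $3\varepsilon$ that are $(n,1/25)$-close. Here $d_0$ and $M_0$ are large absolute constants.

| Construction | Conditions | Order of $n$ |
|---|---|---|
| D.2 | none | $K/\varepsilon^2$ |
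| D.3 | $d\ge d_0$ | $Kd/(\varepsilon\log d)$ |
| D.4 | $M\ge M_0$ and $\varepsilon\le M^{-1/2}$ | $K\log^2M/\varepsilon^2$ |

If $d<d_0$, construction D.2 covers the first term of $n^*$. If $M<M_0$, it covers the second term. If $\varepsilon>M^{-1/2}$, then $\log^2M/\varepsilon\le\sqrt d\log^2d\lesssim d/\log d$, so the first term dominates. The best available construction therefore always has $n\gtrsim n^*(\varepsilon)$.

In each construction, unused outputs get probability zero and unused inputs duplicate a fixed, known row. ∎

### D.2 One More Reliable Input

One known input always outputs $0$. Under the first prior, the other $K-1$ rows are $\mathrm{Ber}(1/2)$. Under the second, a uniformly chosen one of them is $\mathrm{Ber}(1/2+\gamma)$, where $\gamma=7\varepsilon$.

Let $c(p)$ be the capacity of the channel with rows $\mathrm{Ber}(0)$ and $\mathrm{Ber}(p)$. This function is convex, with $c(0)=0$ and $c(1/2)=\log(5/4)$. Hence
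$$c(1/2+\gamma)\ge(1+2\gamma)\,c(1/2)\ge c(1/2)+3\varepsilon.$$
By Pinsker's inequality,
$$\mathrm{TV}\big(\mathrm{Ber}(1/2+\gamma)^{\otimes k},\mathrm{Ber}(1/2)^{\otimes k}\big)\le\gamma\sqrt{2k}.\tag{15}$$
Lemma 4, applied to the $K-1$ rows with $\delta=1/50$, gives $n\gtrsim K/\varepsilon^2$.

*Proof of Remark 1.* Fix in advance the numbers of samples from each row, with total $n$. At least $95\%$ of the $K-1$ rows receive at most $20n/(K-1)$ samples. Condition the second prior on choosing one of these rows. The likelihood ratios of different rows are independent under the first prior, so the $\chi^2$ divergence from the first prior is at most
$$\frac{(1+4\gamma^2)^{20n/(K-1)}}{0.95\,(K-1)}.$$
This tends to zero as $K\to\infty$ if $n\le(K-1)\log(K-1)/(160\gamma^2)$. The testing advantage is then at most $0.05+o(1)$. Bounded $K$ is covered by the bound above. ∎

### D.3 One Input with Concentrated Rare Outputs

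Let $d'=d-1$, let $U$ be uniform on $[d']$, and let $D=\lceil2\log_2d'\rceil$. In this subsection, $o(1)$ refers to $d\to\infty$.

**(1) Matching moments.** For integers $-D<j\le D$, put
$$y_j=1+16D^2\sin^2\frac{\pi j}{2D}\ge1+16j^2.$$
If $q$ is a polynomial of degree less than $D$, then $q(y_j)$ is a combination of $\cos(\pi kj/D)$ with $0\le k<D$. Therefore $\sum_j(-1)^jq(y_j)=0$.

Let $S=\sum_{j\text{ even}}1/y_j\ge1$ and $S'=\sum_{j\text{ odd}}1/y_j\le1/6$. For a constant $\tau\in(0,1)$ fixed below, put $v_j=1+y_j/\tau$. Define the probability measures
$$\nu_0=\frac1S\Big((S-S')\,\delta_1+\sum_{j\text{ odd}}\frac{\delta_{v_j}}{y_j}\Big),\qquad\nu_1=\frac1S\sum_{j\text{ even}}\frac{\delta_{v_j}}{y_j}.$$
Taking $q(y)=(p(1+y/\tau)-p(1))/y$ shows that $\nu_0[p]=\nu_1[p]$ for every polynomial $p$ of degree at most $D$.

For $\theta\in\{0,1\}$, let $V_\theta$ take each value $v\ge1$ with probability $\nu_\theta(\{v\})/v$, and the value $0$ otherwise. Both variables lie in $[0,18D^2/\tau]$ and have mean one, and their first $D$ moments agree. Moreover,
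$$\Pr[V_1>0]\le\tau,\qquad\mathbb E[V_0\log V_0]\le\sum_{j\text{ odd}}\frac{\log(2y_j/\tau)}{y_j}\le\frac16\log\frac1\tau+O(1).$$
Fix $\tau$ so small that $\kappa=\frac14\log\frac1{2\tau}$ satisfies $\kappa\ge2$ and $\kappa\ge\mathbb E[V_0\log V_0]+1$ for every $D$.

**(2) Two random distributions.** Draw $d'$ independent copies $V(y)$ of $V_\theta$, and normalize them to obtain a distribution $R_\theta$. The weights are $O(\log^2d)$. By Chebyshev's inequality, with probability $1-o(1)$ their average is $1+o(1)$ and
$$\mathrm{KL}(R_0\|U)\le\kappa,\qquad|\mathrm{supp}\,R_1|\le2\tau d'.\tag{16}$$

Let $\omega=\tau/(200D)$, so that $\omega V_\theta\le\Lambda:=0.09D$. Expand the Poisson probabilities in power series and cancel the matching moments. The mixtures $\mathrm{Poi}(\omega V_0)$ and $\mathrm{Poi}(\omega V_1)$ then have total variation distance at most
$$\sum_{\ell>D}\frac{(2\Lambda)^\ell}{\ell!}\le\sum_{\ell>D}\Big(\frac{2e\Lambda}\ell\Big)^\ell\le2^{-D}\le(d')^{-2}.$$
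The vectors of $d'$ such counts thus have distance $o(1)$.

Listing the counted symbols in random order produces independent draws from $R_\theta$. With probability $1-o(1)$, there are at least $m=\lfloor\omega d'/2\rfloor\asymp d/\log d$ of them. Hence the laws of $m$ draws from $R_0$ and from $R_1$ have distance $o(1)$. This remains true after conditioning on (16), which we do from now on.

**(3) The channels.** Let $\eta=3\varepsilon$, and add an output $*$. One known row is $U$. Each other row is $(1-\eta)\delta_*+\eta R^{(i)}$. Under the first prior, the $R^{(i)}$ are independent copies of $R_0$. Under the second, a uniformly chosen one is replaced by a copy of $R_1$.

In $m/(100\eta)$ uses of a row, more than $m$ outputs differ from $*$ with probability at most $1/100$. For large $d$, the two priors on a row are therefore $(m/(100\eta),1/50)$-close. Lemma 4 gives $n\gtrsim Kd/(\varepsilon\log d)$.

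**(4) The capacities.** Let $a$ be the input mass outside the known row. Let $I_0(a)$ be the mutual information between the input and $\mathbf 1\{Y=*\}$. Let $\bar R$ be the output law conditioned on $Y\ne*$. The chain rule and (1) give
$$I(\alpha)=I_0(a)+\eta\sum_i\alpha_i\mathrm{KL}(R^{(i)}\|U)-(1-a+a\eta)\,\mathrm{KL}(\bar R\|U).$$
Under the first prior, $C\le c_0:=\max_a\{I_0(a)+\eta a\kappa\}$. As $\eta\to0$, the maximized function converges uniformly to the binary entropy. For small $\varepsilon_0$, its maximizer $a$ thus lies in $[1/3,2/3]$.

Under the second prior, put this mass $a$ on the replaced row. Choose a set $E\supseteq\mathrm{supp}\,R_1$ with $\tau\le|E|/d'\le2\tau$, and replace every output in $E$ by a uniform element of $E$. This processing cannot increase information. It preserves $U$ and turns $R_1$ into the uniform law on $E$, whose divergence from $U$ is at least $4\kappa$. Bounding $\mathrm{KL}(\bar R\|U)$ by the $\chi^2$ divergence gives, for $\eta\le\tau/2$,
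$$C\ge I_0(a)+4\eta a\kappa-\frac{a^2\eta^2}{(1-a)\tau}\ge c_0+2\eta-\frac{2\eta^2}\tau\ge c_0+3\varepsilon.\qquad∎$$

### D.4 Many More Reliable Inputs and Hidden Patterns

Assume that $M$ is large and $\varepsilon\le M^{-1/2}$. Set
$$\delta=\tfrac1{200},\qquad\rho=\tfrac1{400},\qquad b=\lfloor M^{1/8}\rfloor,\qquad w=\lceil200\log b\rceil,\qquad m=wb,\qquad T=\lfloor\delta b\rfloor.$$
Split $[m]$ into $w$ blocks of size $b$. A *pattern* is a vector $h\in\{0,\pm1\}^m$ with exactly one nonzero entry in each block. *Writing* $h$ on a string $\sigma\in\{\pm1\}^m$ replaces $\sigma_j$ by $h_j$ wherever $h_j\ne0$.

**(1) A list of patterns that is hard to detect.** Fix a partial assignment $\xi\in\{0,\pm1\}^m$ with at most $\rho m$ nonzero entries, and let $X_h=\prod_j(1+h_j\xi_j)\ge0$. Writing $h$ on a uniform string multiplies the probability of agreeing with $\xi$ by $X_h$.

Let $\rho_\ell$ be the fraction of block $\ell$ assigned by $\xi$. For a uniformly random pattern,
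$$\mathbb EX_h=1,\qquad\mathbb EX_h^2=\prod_{\ell\le w}(1+\rho_\ell)\le e^{\rho w}\le b.$$
The average of $k$ i.i.d. nonnegative variables $X$ falls more than $t$ below its mean with probability at most $\exp(-kt^2/(2\mathbb EX^2))$ (Maurer, 2003). Take $k=b^5$ and $t=1/b$. Since $3^me^{-b^2/2}<1$, there is a list $\mathcal H$ of $b^5$ patterns on which $X_h$ averages at least $1-1/b$ for every such $\xi$. Fix this list.

Let $\mathcal P_t$ be the law of a uniform string after $t$ independent uniform members of $\mathcal H$ have been written on it. Each leaf of a decision tree of depth at most $\rho m$ is a partial assignment as above. Its probability under $\mathcal P_1$ is thus at least $1-1/b$ times its probability under $\mathcal P_0$. Hence $\mathcal P_0$ and $\mathcal P_1$ are $(\rho m,1/b)$-close.

The same holds for $\mathcal P_t$ and $\mathcal P_{t+1}$, because a test can simulate the last $t$ writes. By the triangle inequality, $\mathcal P_0$ and $\mathcal P_T$ are $(\rho m,\delta)$-close.

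**(2) Two priors on strings.** The first prior is $\mathcal P_0$ conditioned on
$$\langle h,\sigma\rangle\le w/4\quad\text{for all }h\in\mathcal H.\tag{17}$$
By Hoeffding's inequality, (17) fails with probability at most $b^5e^{-w/32}\le\delta$.

The second prior is $\mathcal P_T$ conditioned on the written patterns $h_1,\dots,h_T$ covering at least $3wT/4$ positions. Each written entry repeats an earlier position with probability at most $T/b\le\delta$. By Markov's inequality, the condition fails with probability at most $4\delta$. The two priors are therefore $(\rho m,6\delta)$-close.

**(3) The channels.** Put $\theta=\delta/16$, $\Gamma=24\varepsilon/\theta$ and $\gamma=\Gamma/\log m$. Each input $x$ has an *index* in $[m]$, a *reliability* $p(x)$, and a *vector* $v(x)\in[-1,1]^{\{0,\dots,m\}}$. On each use, the channel picks one of two branches with equal probability. The branches have disjoint output alphabets.

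- The first branch outputs the index with probability $p(x)$, and an erasure otherwise.
- The second branch outputs a uniform $\ell\in\{0,\dots,m\}$ together with a random sign of mean $v_\ell(x)$.

Let $\phi(v)=\mathrm{KL}(\mathrm{Ber}(\frac{1+v}2)\|\mathrm{Ber}(\frac12))$, so that $v^2/2\le\phi(v)\le v^2$. Choose $\kappa\in[0,1]$ with $w\phi(4/w)+\phi(\kappa)=\log2$, which is possible because $16/w\le\log2$. Let $r=\lfloor K/(4m)\rfloor$. For $j,j'\in[m]$, $s\in\{\pm1\}$, $g\in[r]$ and $h\in\mathcal H$, the inputs are:

| Input | Index | Vector |
|---|---|---|
| test $(j,s,g)$ | $j$ | $se_j$ |
| filler $(j',j,s)$ | $j'$ | $se_j$ |
| pattern $(j',h,s)$ | $j'$ | $-(4/w)h+s\kappa e_0$ |

This uses $2mr+2m^2+2mb^5\le K$ inputs and $3(m+1)\le d$ outputs.

Given $\sigma$, draw $\pi_1,\dots,\pi_m$ independently and uniformly from $[r]$. The test inputs $(j,\sigma_j,\pi_j)$ are *special* and have reliability $1/2+\gamma$. All other inputs have reliability $1/2$.

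For an input distribution $\alpha$, let $\nu$ be its mass on special inputs, let $\bar v=\sum_x\alpha_xv(x)$, and let $Q_1$ be the output law of the first branch. Let $Q^\circ$ give mass $1/2$ to the erasure and $1/(2m)$ to each index. Every input satisfies $\sum_\ell\phi(v_\ell(x))=\log2$. Apply (1) to the first branch with reference $Q^\circ$, and to the second with the uniform reference:
$$2I(\alpha)=C_0+\nu\,(\Gamma+\phi(2\gamma))-\mathrm{KL}(Q_1\|Q^\circ)-\frac1{m+1}\sum_{\ell=0}^m\phi(\bar v_\ell),\tag{18}$$
where $C_0=\frac12\log m+\frac{\log2}{m+1}$.

**(4) Capacity under the first prior.** Take inner products over coordinates $1,\dots,m$. Special inputs have $\langle v(x),\sigma\rangle=1$. By (17), every input has $\langle v(x),\sigma\rangle\ge-1$. Thus
$$2\nu-1\le\langle\bar v,\sigma\rangle\le\sum_{\ell=1}^m|\bar v_\ell|.$$
Substituting into (18), for every $\alpha$,
$$2I(\alpha)\le C_0+\frac\Gamma2+4\gamma^2+\sum_{\ell=1}^m\Big(\frac{\Gamma|\bar v_\ell|}2-\frac{\bar v_\ell^2}{2(m+1)}\Big)\le C_0+\frac\Gamma2+m^2\Gamma^2.\tag{19}$$

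**(5) Capacity under the second prior.** Let $\zeta=4\theta/(wT)$. Since $wT\ge\delta m/2$, we have $\zeta\le1/(2m)$. Build $\alpha$ in three steps.

1. For each $t\le T$, spread mass $\theta/T$ uniformly over the $2m$ pattern inputs of $h_t$. This adds $-\zeta h_t$ to $\bar v$.
2. For each $t$ and each $j$ in the support of $h_t$, place mass $\zeta$ on inputs with vector $h_{t,j}e_j$. If $h_t$ is the last pattern to write position $j$, use the special input with index $j$. Otherwise, spread the mass uniformly over the $m$ fillers with that vector.
3. So far the total mass is $5\theta$, and each index has mass at most $\zeta+5\theta/m\le1/m$. Raise the mass of each index $j$ to $1/m$. Divide the added mass equally between its special input and the test input $(j,-\sigma_j,1)$.

This gives $\bar v=0$ and
$$\nu\ge\zeta\cdot\frac{3wT}4+\frac{1-5\theta}2=\frac{1+\theta}2.$$
The index is uniform, so $|Q_1/Q^\circ-1|\le2\gamma$ and $\mathrm{KL}(Q_1\|Q^\circ)\le4\gamma^2$. By (18),
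$$2C\ge C_0+\frac{(1+\theta)\Gamma}2-m^2\Gamma^2.$$
Comparing with (19), the capacity gap is at least $\theta\Gamma/4-m^2\Gamma^2=6\varepsilon-m^2\Gamma^2$. Since $m^2\varepsilon\le M^{-1/4+o(1)}$, the gap is at least $3\varepsilon$ for large $M$.

**(6) Simulating the channel with few reads of $\sigma$.** Put $\delta'=\delta\rho/16$ and $n_1=\lfloor\delta'^2/(2\gamma^2)\rfloor$. Consider a learner that uses the channel at most
$$n=\delta'^3mr/\gamma^2\asymp K\log^2M/\varepsilon^2$$
times. Only the rows of test inputs are unknown.

By (15), the first $n_1$ outputs of a test input have laws at distance at most $\delta'$ in the special and non-special cases. The two laws therefore share a mixture component of weight $1-\delta'$. Independently for each test input, with probability $1-\delta'$, the simulator generates its first $n_1$ outputs from this component. It *asks* whether the input is special only in the remaining case, or when the input is used more than $n_1$ times. Given the answer, it samples from the residual component or from the true row, as appropriate. This simulation is exact, and the number $q$ of questions satisfies
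$$\mathbb Eq\le2\delta'mr+\frac n{n_1+1}\le4\delta'mr.$$

The simulator draws $\pi$ itself. A question about $(j,s,g)$ requires reading $\sigma_j$ only if $g=\pi_j$. Until this happens, $\pi_j$ is uniform over the untried values, given the learner's view and the questions asked. While fewer than $r/2$ values have been tried for index $j$, a question thus finds $\pi_j$ with probability at most $2/r$. At most $2q/r$ indices receive $r/2$ or more questions.

For every $\sigma$, the expected number of signs read is therefore at most $4\mathbb Eq/r\le\delta\rho m$. Stopping the simulator before it exceeds $\rho m$ reads changes its acceptance probability by at most $\delta$ under each prior. By step (2), the two priors on channels are $(n,8\delta)$-close, and $8\delta=1/25$. ∎

### D.5 Auxiliary Lemma

**Lemma 4 (Hiding one object).** *Let $\Pi_0,\Pi_1$ be $(n,\delta)$-close. Under $\Pr_0$, draw $G$ objects independently from $\Pi_0$. Under $\Pr_j$, draw object $j$ from $\Pi_1$ instead. For any algorithm with at most $\delta nG$ queries, and any events $\mathcal E_1,\dots,\mathcal E_G$ determined by its run,*
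$$\frac1G\sum_{j=1}^G\big(\Pr\nolimits_j[\mathcal E_j]-\Pr\nolimits_0[\mathcal E_j]\big)\le2\delta.$$
*In particular, $\Pr_0$ and the average of the $\Pr_j$ are $(\delta nG,2\delta)$-close.*

*Proof.* Let $T_j$ count the queries to object $j$. By simulating the other objects, a test can decide the event $\mathcal E_j\cup\{T_j>n\}$ with at most $n$ queries to object $j$. Hence
$$\Pr\nolimits_j[\mathcal E_j]\le\Pr\nolimits_0[\mathcal E_j]+\Pr\nolimits_0[T_j>n]+\delta.$$
In any run, at most $\delta G$ objects have $T_j>n$. Averaging over $j$ proves the inequality. For the last claim, take all $\mathcal E_j$ equal to the acceptance event, and then to its complement. ∎
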